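# The Exact Frontier for Cross-Validated Ridge Regularization in Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when debiased machine learning (DML) gives valid inference if the regression $\gamma_0$ and the Riesz representer $\alpha_0$ are fitted by ridge on a shared, ill-conditioned dictionary and tuned by separate cross-validation. Existing guarantees for such tuning multiply the two estimation errors. At best, they require the geometric mean of the two approximation exponents to exceed $1/2$. We show that this condition is not necessary and find the one that is. If the Gram eigenvalues decay as $j^{-\omega}$ and both exponents are at least $1/6$, the frontier is
$$\frac{\kappa_{\min}+2\omega\kappa_{\max}}{1+2\omega}=\frac12 .$$
Above it, the usual confidence interval is uniformly valid. Below it, its worst-case coverage tends to zero. Two further curves, also sharp, complete the frontier for rougher nuisances. Iterating the ridge step moves the line toward $\kappa_{\max}=1/2$, and no separately trained, prediction-optimal learners can pass that limit.

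KEYWORDS: Debiased machine learning, Riesz regression, ridge regularization, cross-validation, product rate, undersmoothing.

## 1 Introduction

Debiased machine learning estimates a linear functional of a regression $\gamma_0$ with the help of a second nuisance, the Riesz representer $\alpha_0$ (Chernozhukov et al., 2018, 2022). Its bias is minus the inner product of the two estimation errors. The standard analysis applies the Cauchy–Schwarz inequality and asks that the product of the errors be $o_p(n^{-1/2})$. Practitioners usually tune each nuisance by cross-validation. This is justified by inserting an oracle inequality for each error into the product (van der Vaart et al., 2006; Cetin, 2026).

Cheng (2026) carries out this program for ridge estimators on a shared, ill-conditioned dictionary. Suppose that $p$ dictionary elements approximate the nuisances with errors $p^{-\kappa_\alpha}$ and $p^{-\kappa_\gamma}$. Under an assumption of refit stability, that paper proves validity when $\sum_f\kappa_f/(3\kappa_f+1)>1/2$. It stresses that the condition is only sufficient, and it reports a simulation that violates the condition yet has nearly nominal coverage. Better learning rates help only up to a point: with the minimax rates $n^{-\kappa/(2\kappa+1)}$, the product-rate condition is $\kappa_\alpha\kappa_\gamma>1/4$. We ask where cross-validated DML actually stops working.

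Our main contribution, Theorem 5.1, is the answer for polynomially decaying spectra. It covers general bounded linear functionals, an unknown design, ordinary cross-fitting, and $V$-fold cross-validation followed by refitting. Three explicit inequalities in $(\kappa_\alpha,\kappa_\gamma)$ are sufficient for uniform validity. If any one of them is strictly reversed, worst-case coverage tends to zero. The valid region is strictly larger than the product-rate region, so no argument that uses only the two prediction errors can establish it.

The gain comes from a property of cross-validation that an oracle inequality does not record. The selected penalty has beaten every smaller penalty. This limits how much regularization bias can remain on the leading principal components of the dictionary, even when the total bias is large. The bias of the smoother nuisance lies mostly on those components, so the two biases are nearly orthogonal. Ridge shrinks the leading components slightly, and the amount of this shrinkage that cross-validation tolerates sets the slope of the frontier.

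Our second contribution concerns the choice of learner. Applying the ridge step $q$ times replaces $\omega$ by $q\omega$ in the frontier, even in regimes where it leaves the worst-case prediction rates unchanged. As $q$ grows, the line approaches $\kappa_{\max}=1/2$. Theorem 5.2 shows that below this limit, all separately trained learners with nearly minimax prediction risk fail.

The closest work is McGrath and Mukherjee (2022). They study the expected conditional covariance with wavelet projections and deterministic resolutions, mainly under a known design. At the resolutions that are optimal for known smoothness, their bias formulas give the threshold $\kappa_{\max}=1/2$. We show that the threshold for cross-validated ridge is different, and we extend their finding that undersmoothing is needed to arbitrary learners. Bruns-Smith et al. (2023) show that combining two ridge fits amounts to one undersmoothed ridge fit. Singh (2024) gives learning rates for kernel ridge Riesz representers. Chen and Shiau (1994) justify data-driven spline smoothing in partially linear models with smooth nuisances.

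Other results beyond the product rate use estimators or tuning designed for that purpose. See Robins et al. (2017), Newey and Robins (2018), Hirshberg and Wager (2021), Bradic et al. (2025), Gu et al. (2026), and Chernozhukov and Shi (2026). The threshold $\kappa_{\max}=1/2$ also appears in Bradic et al. (2025), for approximate sparsity. Balakrishnan et al. (2023) show that the product rate cannot be improved when only the two error rates are known.

Our setting differs from that of Cheng (2026). We keep the dictionary at full length, tune only the penalty, fit no separate intercept, and order the dictionary by principal components. We assume a bounded outcome, a polynomial spectrum with matching leverage, and nondegenerate noise. We need neither refit stability nor a saturated source condition.

Sections 2 and 3 describe the estimator and the first steps. Section 4 studies the selected penalty, Section 5 gives the frontier, and Section 6 concludes. Proofs are in the appendices.

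**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$, and $\|\cdot\|_2$ for the norm of $\ell^2$. The relation $A\lesssim A'$ means $A\le CA'$. The relation $A\preccurlyeq A'$, or $A'\succcurlyeq A$, means $A\le C(\log n)^CA'$ with probability approaching one. Constants, and the speed of every convergence in our upper bounds, depend only on the fixed quantities $B,\omega,\kappa_\alpha,\kappa_\gamma,q,K,V$ introduced below.

## 2 Setup

We observe $n$ i.i.d. copies of $W$, which includes an outcome $Y$ and covariates $X$. Let $\gamma_0(X)=\mathbb E[Y|X]$. The target is $\theta_0=\mathbb E[m(W,\gamma_0)]$.

**Assumption 2.1** (Moment function). *The map $h\mapsto m(w,h)$ is linear, with $\mathbb E[m(W,h)^2]\le B\|h\|^2$ and $|m(W,h)|\le B\sup_x|h(x)|$. The Riesz representer, defined by $\mathbb E[m(W,h)]=\langle\alpha_0,h\rangle$, satisfies $|\alpha_0|\le B$. Also $|Y|\le B$.*

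Examples include the average treatment effect under overlap and the covariance functional $m(W,h)=Dh(X)$ with bounded $D$. Another is the mean under a shifted covariate distribution, $m(W,h)=h(\tilde X)$, with a bounded density ratio.

Split the sample into $K\ge2$ equal folds $I_k$, with $K$ fixed. With first steps trained outside $I_k$, the DML estimator is
$$\hat\theta=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\big\{m(W_i,\hat\gamma_{-k})+\hat\alpha_{-k}(X_i)(Y_i-\hat\gamma_{-k}(X_i))\big\}.\tag{1}$$
Let $\psi_0=m(W,\gamma_0)-\theta_0+\alpha_0(X)(Y-\gamma_0(X))$ and $\sigma^2=\mathbb E[\psi_0^2]$. The Wald interval estimates $\sigma^2$ by the sample variance $\hat\sigma^2$ of the summands in (1).

To treat the nuisances together, put $m_\alpha=m$ and $m_\gamma(W,h)=Yh(X)$. Then $\mathbb E[m_f(W,h)]=\langle f_0,h\rangle$ for $f\in\{\alpha,\gamma\}$.

## 3 Ridge-Regularized First Steps

### 3.1 The Dictionary and Its Spectrum

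Let $b=(b_1,b_2,\dots)$ be a bounded dictionary with values in $\ell^2$, and let $\Sigma=\mathbb E[b(X)b(X)^\intercal]$. The operator $Th=b^\intercal\mathbb E[b(X)h(X)]$ on $L^2(P_X)$ has the same nonzero eigenvalues as $\Sigma$. Its eigenfunctions are the principal components of the dictionary. Fix $\omega>1$. For $p\ge1$, define
$$\lambda_p=p^{-\omega},\qquad R_p=(\Sigma+\lambda_pI)^{-1},\qquad \xi_f=m_f(W,b)-f_0(X)b(X),$$
where $m_f$ acts on each coordinate of $b$. The index $p$ is the effective dimension of the penalty $\lambda_p$.

**Assumption 3.1** (Spectral properties). *We have $\|\Sigma\|_{\rm op}\le1$. For all $p\ge1$: (i) $\sup_xb(x)^\intercal R_pb(x)\le Bp$; and (ii) $\mathbb E\|\Sigma^{1/2}R_p\xi_f\|_2^2\ge p/B$ for $f\in\{\alpha,\gamma\}$.*

Part (i) bounds the leverage. Part (ii) says that the variance of a ridge fit is at least of order $p/n$. Both hold if the eigenvalues are of order $j^{-\omega}$, the eigenfunctions are uniformly bounded, and $\mathbb E[\xi_f\xi_f^\intercal]$ dominates a positive multiple of $\Sigma$. For a regression, the last condition follows from a lower bound on the conditional variance.

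### 3.2 Estimators and Approximation Exponents

On a training sample, let $\hat\Sigma$ and $\hat M_f$ be the averages of $bb^\intercal$ and $m_f(W,b)$. Fix an integer $q\ge1$ and define
$$\hat\beta^0=0,\qquad \hat\beta^l=(\hat\Sigma+\lambda_pI)^{-1}(\hat M_f+\lambda_p\hat\beta^{l-1}),\qquad \hat f_p=b^\intercal\hat\beta^q.\tag{2}$$
The case $q=1$ gives ridge regression and ridge Riesz regression. Each further step fits ridge to what remains. Let $f_p$ be the population version of $\hat f_p$. Its regularization bias is
$$d_p\equiv f_0-f_p=r_p(T)^qf_0,\qquad r_p(t)\equiv\frac{\lambda_p}{t+\lambda_p}.$$

**Assumption 3.2** (Approximation exponents). *For each $f\in\{\alpha,\gamma\}$, the exponent $\kappa_f\in(0,q\omega]$ satisfies $\|\mathbf 1\{T\le p^{-\omega}\}f_0\|\le Bp^{-\kappa_f}$ for all $p\ge1$.*

Here $\mathbf 1\{T\le t\}$ is a spectral projection. With eigenvalues of order $j^{-\omega}$, the assumption says that $p$ principal components approximate $f_0$ with error $O(p^{-\kappa_f})$. The estimator saturates at $q\omega$, so a smoother nuisance is assigned that exponent.

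Let $\mathcal P(\kappa_\alpha,\kappa_\gamma)$ be the class of all problems, each consisting of a distribution, a moment function and a dictionary, that satisfy Assumptions 2.1, 3.1 and 3.2. Put
$$e_f=\frac{\kappa_f}{2\kappa_f+1},\qquad w=\frac1{2q\omega+1}.$$

## 4 Prediction-Based Tuning with Cross-Validation

The candidate set is
$$\mathbf T_n=\{p=2^j:\ j\ge0,\ p\le ne^{-\sqrt{\log n}}\}.$$
The corresponding penalties depend on $\omega$ but not on the approximation exponents. Split each outer training sample into a fixed number $V\ge2$ of equal folds $I_v$, and let $\hat f_{p,v}$ be trained on all of them except $I_v$. For each nuisance separately, $\hat p$ minimizes
$$\mathrm{CV}(p)=\frac1V\sum_{v=1}^V\frac1{|I_v|}\sum_{i\in I_v}\big\{\hat f_{p,v}(X_i)^2-2m_f(W_i,\hat f_{p,v})\big\}$$
over $\mathbf T_n$. This is the Riesz loss for $\alpha$ and, up to a constant, the squared error for $\gamma$. The first step $\hat f_{-k}$ is the refit at $\lambda_{\hat p}$ on the whole outer training sample.

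For $p=1,2,4,\dots$, let $\Pi_p=\mathbf 1\{(2p)^{-\omega}<T\le p^{-\omega}\}$ project onto a band of principal components.

**Lemma 4.1** (Bias at the selected penalty). *Under Assumptions 2.1, 3.1 and 3.2, the following hold for each nuisance, simultaneously over powers of two $p$.*

*(i) $\|d_{\hat p}\|^2+\hat p/n\preccurlyeq\min_{p'\in\mathbf T_n}\{\|d_{p'}\|^2+p'/n\}\preccurlyeq n^{-2e_f}$, and $\|\hat f_{-k}-f_0\|\preccurlyeq n^{-e_f}$.*

*(ii) If $p\ge2\hat p$, then $\|\mathbf 1\{T>p^{-\omega}\}d_{\hat p}\|^2\preccurlyeq p/n$.*

*(iii) $\|\Pi_pd_{\hat p}\|\preccurlyeq p^{-w\kappa_f}(p/n)^{(1-w)/2}$.*

Part (i) is an oracle inequality, and by itself it leads to the product rate. Parts (ii) and (iii) locate the bias within the spectrum. They are what carries the analysis further.

## 5 The Frontier for Valid Inference

### 5.1 Necessary and Sufficient Conditions

Let $\underline\kappa$ and $\bar\kappa$ be the smaller and the larger of $\kappa_\alpha,\kappa_\gamma$. Consider the conditions
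$$\kappa_w\equiv w\underline\kappa+(1-w)\bar\kappa>\tfrac12,\tag{F1}$$
$$2e_\alpha+e_\gamma>\tfrac12,\tag{F2}$$
$$e_\alpha+3e_\gamma>\tfrac12.\tag{F3}$$

**Theorem 5.1** (Exact frontier). *Let $\hat\theta$ use the separately cross-validated first steps of Section 4.*

*(i) If (F1)–(F3) hold, then uniformly over $\mathcal P(\kappa_\alpha,\kappa_\gamma)$,*
$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_0(W_i)+o_p(1),\qquad\hat\sigma^2=\sigma^2+o_p(1).$$
*Hence the Wald interval has asymptotically nominal coverage, uniformly over problems with $\sigma$ bounded away from zero.*

*(ii) Suppose the left side of one of (F1)–(F3) is less than $1/2$, and $B$ exceeds a constant depending only on $\omega$. Then $\mathcal P(\kappa_\alpha,\kappa_\gamma)$ contains a sequence of problems with $\sigma\ge1$ along which $\sqrt n|\hat\theta-\theta_0|\to\infty$ in probability and the coverage of the Wald interval tends to zero.*

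Condition (F1) controls the overlap of the two regularization biases. Conditions (F2) and (F3) control the bias from inverting the sample Gram matrix. They differ because regression noise has conditional mean zero given $X$, while the Riesz noise $\xi_\alpha$ need not. If $\kappa_\alpha\ge1/6$ and $\kappa_\gamma\ge1/10$, then (F1) implies both, and it alone is the frontier.

The product-rate condition $e_\alpha+e_\gamma>1/2$ is equivalent to $\sqrt{\kappa_\alpha\kappa_\gamma}>1/2$ and implies all three conditions. Condition (F1) replaces this geometric mean by an arithmetic mean that gives the smoother nuisance a weight above $2/3$.

**Example 5.1.** Take $\omega=2$ and $\kappa_\alpha=1/4$. The product-rate condition requires $\kappa_\gamma>1$. Cross-validated ridge is valid for $\kappa_\gamma>9/16$ and fails for $\kappa_\gamma<9/16$. With $q=2$ the threshold falls to $17/32$. At $\kappa_\gamma=0.55$, one extra ridge step therefore restores valid inference without changing $e_\alpha$ or $e_\gamma$.

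**Remark 5.1** (The failing designs). Failure below (F1) needs no unusual dictionary. It occurs for the covariance functional whenever $b_j=j^{-\omega/2}\phi_j$ for a uniformly bounded orthonormal system with $\phi_1=1$, such as the trigonometric system. The failures below (F2) and (F3) use dictionaries with uneven leverage. The theorem does not decide the cases of equality.

### 5.2 The Limit of Separate Prediction-Based Tuning

As $q\to\infty$, condition (F1) becomes $\bar\kappa>1/2$. No other choice of learner or tuning rule lowers this threshold while each nuisance is learned separately and at its best prediction rate.

**Theorem 5.2** (Arbitrary separate learners). *Consider the problems in $\mathcal P(\kappa_\alpha,\kappa_\gamma)$, with $B$ large, in which $m(W,h)=Dh(X)$, $X$ is uniform on $[0,1]$, and $b_j=j^{-\omega/2}\phi_j$ for the Haar system $(\phi_j)$. Let $\hat\alpha$ be any function of the training pairs $(X_i,D_i)$ and $\hat\gamma$ any function of the training pairs $(X_i,Y_i)$, with the same rules in every fold. Suppose both are bounded by a fixed power of $n$ and satisfy*
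$$\sup\mathbb E\|\hat f-f_0\|^2\le n^{-2e_f+o(1)}$$
*over these problems. If $\bar\kappa<1/2$, then $\sqrt n\,\sup\mathbb E|\hat\theta-\theta_0|\to\infty$.*

Over Hölder classes with this design, root-$n$ estimation is possible as soon as $\kappa_\alpha+\kappa_\gamma>1/2$ (Robins et al., 2009; McGrath and Mukherjee, 2022). In the region between the two thresholds, DML must give up either separate training or optimal prediction. Bickel and Ritov (2003) found a related conflict between optimal function estimation and plug-in inference.

## 6 Conclusion

Separately cross-validated ridge estimators support DML inference on a larger region than the product rate certifies, and Theorem 5.1 identifies that region up to its boundary. Its shape depends on how strongly the regularizer shrinks the leading components, which worst-case prediction rates need not reveal. This gives a reason to iterate the ridge step, in the spirit of the twicing kernels of Newey et al. (2004). The exact frontier when the dictionary is also truncated in an arbitrary order remains open.

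## References

Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023): "The Fundamental Limits of Structure-Agnostic Functional Estimation," arXiv:2305.04116.

Bauer, F., S. Pereverzev, and L. Rosasco (2007): "On Regularization Algorithms in Learning Theory," *Journal of Complexity*, 23, 52–72.

Bickel, P. J. and Y. Ritov (2003): "Nonparametric Estimators Which Can Be 'Plugged-In'," *Annals of Statistics*, 31, 1033–1053.

Bradic, J., V. Chernozhukov, W. K. Newey, and Y. Zhu (2025): "Minimax Semiparametric Learning with Approximate Sparsity," arXiv:1912.12213.

Bruns-Smith, D., O. Dukes, A. Feller, and E. L. Ogburn (2023): "Augmented Balancing Weights as Linear Regression," arXiv:2304.14545.

Caponnetto, A. and E. De Vito (2007): "Optimal Rates for the Regularized Least-Squares Algorithm," *Foundations of Computational Mathematics*, 7, 331–368.

Cetin, T. (2026): "Adaptive Double Machine Learning via Riesz-Risk Cross-Validation," SSRN:6215762.

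Chen, H. and J.-J. H. Shiau (1994): "Data-Driven Efficient Estimators for a Partially Linear Model," *Annals of Statistics*, 22, 211–237.

Cheng, K. Y. (2026): "Cross-Validation for Ridge Regularization in Debiased Machine Learning," working paper, Emory University.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal*, 21, C1–C68.

Chernozhukov, V., W. K. Newey, and R. Singh (2022): "Automatic Debiased Machine Learning of Causal and Structural Effects," *Econometrica*, 90, 967–1027.

Chernozhukov, V. and C. Shi (2026): "Pragmatic Deeply Debiased ML," arXiv:2611.33069.

Fischer, S. and I. Steinwart (2020): "Sobolev Norm Learning Rates for Regularized Least-Squares Algorithms," *Journal of Machine Learning Research*, 21(205).

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): "Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation," arXiv:2606.06368.

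Hirshberg, D. A. and S. Wager (2021): "Augmented Minimax Linear Estimation," *Annals of Statistics*, 49.

McGrath, S. and R. Mukherjee (2022): "Nuisance Function Tuning and Sample Splitting for Optimally Estimating a Doubly Robust Functional," arXiv:2212.14857.

Newey, W. K., F. Hsieh, and J. M. Robins (2004): "Twicing Kernels and a Small Bias Property of Semiparametric Estimators," *Econometrica*, 72, 947–962.

Newey, W. K. and J. M. Robins (2018): "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

Oliveira, R. I. (2010): "Sums of Random Hermitian Matrices and an Inequality by Rudelson," *Electronic Communications in Probability*, 15, 203–212.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3.

Robins, J., L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart (2017): "Minimax Estimation of a Functional on a Structured High-Dimensional Model," *Annals of Statistics*, 45.

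Singh, R. (2024): "Kernel Ridge Riesz Representers: Generalization, Mis-specification, and the Counterfactual Effective Dimension," arXiv:2102.11076.

van der Vaart, A. W., S. Dudoit, and M. J. van der Laan (2006): "Oracle Inequalities for Multi-Fold Cross Validation," *Statistics & Decisions*, 24, 351–371.

Witsenhausen, H. S. (1975): "On Sequences of Pairs of Dependent Random Variables," *SIAM Journal on Applied Mathematics*, 28, 100–113.

## Appendix A Proofs of Main Results

We identify $u\in\ell^2$ with the function $b^\intercal u$ and write $\|u\|_{(p)}^2=u^\intercal(\Sigma+\lambda_pI)u$. This norm dominates $\|u\|$ and is nonincreasing in $p$. Put $d_p^l=r_p(T)^lf_0$ for $1\le l\le q$. For powers of two $p<p'$, let
$$H(p,p')=\langle d_p,(I-r_{p'}(T))d_p\rangle.$$
Lemma B.2 supplies the decomposition $\hat f_p-f_p=u_p=\bar u_p+z_p$.

Each second-moment bound below is needed for $O(\log^2n)$ choices of indices. Markov's inequality at level $(\log n)^{-3}$ turns it into a $\preccurlyeq$ bound for all these choices at once. We may therefore evaluate it at the selected indices.

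**Proof of Lemma 4.1**

*Step 1: The validation error.* Let $L(p)=V^{-1}\sum_v\|\hat f_{p,v}-f_0\|^2$. Fix $p<p'$ in $\mathbf T_n$, and write $H=H(p,p')$ and $h=\hat f_{p,v}-\hat f_{p',v}$. Lemmas B.1(i) and B.2(i) give $\|h\|_{(p')}\preccurlyeq(H+p'/n)^{1/2}$. At a validation point, the two losses differ by
$$h\cdot(\hat f_{p,v}+\hat f_{p',v}-2f_0)-2\{m_f(W,h)-f_0h\}.$$
Given the training data, this has mean $\|\hat f_{p,v}-f_0\|^2-\|\hat f_{p',v}-f_0\|^2$. By Lemma B.1(iv), its root mean square is $\preccurlyeq\|h\|_{(p')}\{1+\sqrt{p'}(\|d_p\|+\sqrt{p'/n})\}$. Therefore
$$|\mathrm{CV}(p)-\mathrm{CV}(p')-L(p)+L(p')|\preccurlyeq\sqrt{H+\tfrac{p'}n}\,\sqrt{\tfrac{p'}n}\,\Big\{\tfrac1{\sqrt{p'}}+\|d_p\|+\sqrt{\tfrac{p'}n}\Big\}.\tag{A.1}$$

*Step 2: Comparison with smaller penalties.* Expand the squares in $L$, using $\hat f_{p,v}-f_0=u_p-d_p$. Lemmas B.1(ii) and B.2(i) give
$$\big|L(p)-L(p')-\|d_p\|^2+\|d_{p'}\|^2\big|\preccurlyeq\sqrt{Hp'/n}+p'/n.$$
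Also $\|d_p\|^2-\|d_{p'}\|^2\ge H/2$ by Lemma B.1(i), and the braces in (A.1) are bounded. Thus $\mathrm{CV}(p)\le\mathrm{CV}(p')$ forces $H\preccurlyeq\sqrt{Hp'/n}+p'/n$. Hence
$$H(\hat p,p')\preccurlyeq p'/n\qquad\text{for all }p'\in\mathbf T_n\text{ with }p'>\hat p.\tag{A.2}$$

*Step 3: Part (i).* Let $p^*$ attain the minimum in (i), with value $\epsilon^2$. Lemma B.1(iii) at $p\asymp n^{1/(2\kappa_f+1)}$ gives $\epsilon^2\preccurlyeq n^{-2e_f}$. If $\hat p\ge p^*$, then $\|d_{\hat p}\|\le\epsilon$. If $\hat p<p^*$, then Lemma B.1(i) and (A.2) give $\|d_{\hat p}\|^2\le\epsilon^2+2qH(\hat p,p^*)\preccurlyeq\epsilon^2$.

To bound $\hat p$, take any $p'\in\mathbf T_n$ with $p'\ge(\log n)^An\epsilon^2$, where $A$ is a large constant. Then $p'>p^*$, $p'\ge(\log n)^A$ and $H(p^*,p')\le\epsilon^2$. Since $p'/n\le e^{-\sqrt{\log n}}$, the bound (A.1) at $p=p^*$ is $o(p'/n)$, logarithmic factors included. So is $L(p^*)\preccurlyeq\epsilon^2$. Lemma B.2(iv) gives $L(p')\ge cp'/(2n)-\epsilon^2$. Hence $\mathrm{CV}(p')>\mathrm{CV}(p^*)$ for all such $p'$, and $\hat p\preccurlyeq n\epsilon^2$. The bound on the refit follows from Lemma B.2(i) on the outer training sample.

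*Step 4: Parts (ii) and (iii).* For $t>p^{-\omega}$ we have $1-r_p(t)>1/2$, so (A.2) gives (ii) for $p\in\mathbf T_n$. For larger $p$, it follows from (i) because $p/n>e^{-\sqrt{\log n}}$.

Now let $P=\max\{p,\hat p\}$. Part (ii) at $2P$ gives $\|\Pi_pd_{\hat p}\|\preccurlyeq(P/n)^{1/2}$. On the band of $\Pi_p$ we have $r_{\hat p}\lesssim(p/P)^\omega$, so also $\|\Pi_pd_{\hat p}\|\lesssim(p/P)^{q\omega}p^{-\kappa_f}$. Raise these bounds to the powers $1-w$ and $w$ and multiply. Since $q\omega w=(1-w)/2$, the factor $P$ cancels, which gives (iii). ■

**Proof of Theorem 5.1**

Label the nuisance with exponent $\underline\kappa$ by 1 and the one with exponent $\bar\kappa$ by 2. In this proof, $d_j,u_j,\bar u_j,z_j$ refer to nuisance $j$ at its selected index $\hat p_j$, in a given outer fold.

*Step 1: An expansion valid whenever $\bar\kappa>1/2$.* Lemma 4.1(i) gives $\hat p_2/n\preccurlyeq n^{-2e_2}$, and $2e_2>1/2$. By Lemmas B.1(iv) and B.2(i), $\|u_2\|_\infty\preccurlyeq\hat p_2/\sqrt n$ and $\|d_2\|_\infty\lesssim1$. So both estimation errors vanish in $L^2$, and one is bounded with probability approaching one.

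The summand in (1) differs from $\theta_0+\psi_0$ by
$$m(W,\hat\gamma-\gamma_0)-\alpha_0(\hat\gamma-\gamma_0)+(\hat\alpha-\alpha_0)(Y-\gamma_0)-(\hat\alpha-\alpha_0)(\hat\gamma-\gamma_0).$$
Given the training data, this has second moment $o_p(1)$ and mean $-\langle u_1-d_1,u_2-d_2\rangle$. It follows that $\hat\sigma^2=\sigma^2+o_p(1)$, and that the fold average equals this mean up to $o_p(n^{-1/2})$. Next,
$$\begin{aligned}\langle u_1-d_1,u_2-d_2\rangle={}&\langle d_1,d_2\rangle+\langle z_1,u_2-d_2\rangle\\&+\langle\bar u_1,u_2\rangle-\langle d_1,z_2\rangle-\langle\bar u_1,d_2\rangle-\langle d_1,\bar u_2\rangle.\end{aligned}$$

The four terms in the second line are $o_p(n^{-1/2})$. Indeed, Lemma B.2(i)(ii) gives
$$|\langle\bar u_1,u_2\rangle|\le\|R_{\hat p_2}^{1/2}\Sigma\bar u_1\|_2\|u_2\|_{(\hat p_2)}\preccurlyeq\hat p_2/n,\qquad|\langle d_1,z_2\rangle|\preccurlyeq\hat p_2/n.$$
For the other two, use Lemma B.2(iii). In each product appearing there, one factor is a bounded function of $T$ applied to nuisance 2, so it is bounded by Lemma B.1(iv). The other factor has norm $\lesssim\|d_1\|^{1/q}$ by Lemma B.1(iii). Both terms are thus $\preccurlyeq n^{-1/2}(\|d_1\|^{1/q}+\|d_2\|)$, and the factor in parentheses is polynomially small. We conclude that
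$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\psi_0(W_i)-\frac1K\sum_{k=1}^K\big\{\langle d_1,d_2\rangle+\langle z_1,u_2-d_2\rangle\big\}+o_p(n^{-1/2}),\tag{A.3}$$
where the braces are evaluated in fold $k$.

*Step 2: Part (i).* Condition (F1) implies $\bar\kappa>1/2$, so (A.3) applies. Let $J=n^{1/(2\bar\kappa+1)}$, so that $(J/n)^{1/2}=J^{-\bar\kappa}$. Lemma 4.1(iii) and Assumption 3.2 give
$$\|\Pi_pd_1\|\,\|\Pi_pd_2\|\preccurlyeq\begin{cases}p^{-w(\underline\kappa+\bar\kappa)}(p/n)^{1-w},&p\le J,\\ p^{-w\underline\kappa-\bar\kappa}(p/n)^{(1-w)/2},&p>J.\end{cases}$$
The first bound is nondecreasing in $p$, since $\underline\kappa+\bar\kappa\le2q\omega$. The second decreases geometrically along powers of two, since $\bar\kappa>1/2$. Both equal $J^{-\kappa_w-\bar\kappa}$ at $p=J$. Summing over the bands,
$$|\langle d_1,d_2\rangle|\preccurlyeq J^{-\kappa_w-\bar\kappa}=n^{-1/2}J^{1/2-\kappa_w},$$
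which is $o_p(n^{-1/2})$ by (F1).

For the remaining term, $\|u_2-d_2\|\preccurlyeq n^{-e_2}$. If nuisance 1 is $\alpha$, then $\|z_1\|\preccurlyeq n^{-2e_\alpha}$, and (F2) suffices. If it is $\gamma$, Lemmas B.1(iii) and B.2(i) give $\|z_1\|\preccurlyeq\hat p_1^{\,1-\min\{\kappa_\gamma,1\}}/n\preccurlyeq n^{-3e_\gamma}+n^{-1}$, and (F3) suffices. Since $\psi_0$ is bounded, the central limit theorem gives the claim on coverage.

*Step 3: The designs for part (ii).* Let $(\phi_j)$ be orthonormal and uniformly bounded, with $\phi_1=1$. For indices $J_\alpha,J_\gamma\ge2$, set
$$b_j=j^{-\omega/2}\phi_j,\qquad\alpha_0=1+\tfrac14J_\alpha^{-\kappa_\alpha}\phi_{J_\alpha},\qquad\gamma_0=\tfrac14J_\gamma^{-\kappa_\gamma}\phi_{J_\gamma}.$$
Let $Y=\gamma_0(X)+\varepsilon$ for an independent random sign $\varepsilon$. We use one of two functionals.

- *Covariance:* $m(W,h)=Dh(X)$, where $D=\alpha_0(X)+\varepsilon'$ for another independent random sign $\varepsilon'$.
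- *Shift:* $m(W,h)=h(\tilde X)$, where $\tilde X$ is independent of $(X,Y)$ and has density $\alpha_0$ relative to $P_X$. Here we will have $|\phi_j|\le\sqrt2$, so $\alpha_0\in[1/2,3/2]$.

Assumptions 2.1 and 3.2 are immediate. Assumption 3.1(i) holds because $\sum_j\{1-r_p(j^{-\omega})\}\lesssim p$. The quantity in Assumption 3.1(ii) equals
$$\sum_j\{1-r_p(j^{-\omega})\}^2\,\mathbb E\big[\{m_f(W,\phi_j)-f_0\phi_j\}^2\big].$$
Each expectation with $j\ge2$ is at least $1/2$, so the sum is $\gtrsim p$. Also $\sigma^2\ge\|\alpha_0\|^2\ge1$.

We always arrange that $\bar\kappa>1/2$, so Step 1 applies and $\hat\sigma=O_p(1)$. It then suffices to show that the braces in (A.3) have the same sign in every fold and exceed $n^{-1/2}$ by a power of $n$.

*Step 4: Necessity of (F1).* Suppose $\kappa_w<1/2$. If $\bar\kappa\le1/2$, raise it to just above $1/2$. This shrinks the class and preserves $\kappa_w<1/2$, because $\underline\kappa<1/2$. Use the covariance functional with $J_\alpha=J_\gamma=J=\lceil n^{1/(2\bar\kappa+1)}\rceil$.

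Since $\kappa_f\le q\omega$, each nuisance satisfies $\|d_p\|\lesssim(J/p)^{q\omega}J^{-\kappa_f}$. Define $P_f$ and $\epsilon_f$ by
$$\epsilon_f=(J/P_f)^{q\omega}J^{-\kappa_f}=(P_f/n)^{1/2}.$$
Then $J\lesssim P_f\lesssim n^{1/(2\kappa_f+1)}$, $\epsilon_1\asymp J^{-\kappa_w}$ and $\epsilon_2\asymp J^{-\bar\kappa}$. Lemma 4.1(i) gives $\hat p_f\preccurlyeq P_f$ and $\|d_f\|\preccurlyeq\epsilon_f$. The coefficient of $\phi_J$ in $d_f$ is therefore
$$\tfrac14J^{-\kappa_f}\{1+(\hat p_f/J)^\omega\}^{-q}\succcurlyeq\epsilon_f.$$
Hence $\langle d_1,d_2\rangle\succcurlyeq\epsilon_1\epsilon_2\asymp n^{-1/2}J^{1/2-\kappa_w}$. The other term in the braces is $\preccurlyeq\epsilon_1^2\epsilon_2$, which is smaller by a power of $n$.

*Step 5: Necessity of (F2) and (F3).* By Step 4 we may assume $\kappa_w\ge1/2$. If (F2) is strictly reversed, then $\kappa_\alpha<1/2<\kappa_\gamma$. If (F3) is strictly reversed, then $\kappa_\gamma<1/2<\kappa_\alpha$. For a small $\eta>0$, set
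$$J_1=\lceil n^{1/(2\kappa_1+1)-\eta}\rceil,\qquad J_2=\lceil n^{1/(2\kappa_2+1)}\rceil=o(J_1).$$
Let $X$ encode independent random signs $S_0,S_1,\dots$. For $j\ge2$, put $\phi_j=(1+S_0)S_j/\sqrt2$, with the following exceptions.

- For (F2), put $\phi_{J_2}=S_0$ and use the shift functional.
- For (F3), put $\phi_{J_2}=S_1$ and $\phi_{J_1}=S_0S_1$, and use the covariance functional.

Both systems are orthonormal, and $\langle d_1,d_2\rangle=0$.

Lemma 4.1(i) gives $\hat p_2\preccurlyeq J_2$, so the coefficient of $\phi_{J_2}$ in $d_2$ is $\succcurlyeq n^{-e_2}$. It also gives $\hat p_1\preccurlyeq J_1n^\eta$. It excludes $\hat p_1\le J_1$, which would make $\|d_1\|\gtrsim n^{-e_1+\kappa_1\eta}$. Let $s=s_{\hat p_1}$ be as in Lemma B.2(i). For (F2), $s=1$. For (F3), $s\succcurlyeq n^{-e_\gamma-\omega\eta}$. Thus
$$\mu\equiv(\hat p_1/n)\,s\,n^{-e_2}\succcurlyeq\begin{cases}n^{-2e_\alpha-e_\gamma-\eta}&\text{for (F2)},\\ n^{-e_\alpha-3e_\gamma-(1+\omega)\eta}&\text{for (F3)},\end{cases}$$
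which exceeds $n^{-1/2}$ by a power of $n$ when $\eta$ is small. We show that $\langle z_1,u_2\rangle$ is negligible relative to $\mu$, and that $\langle z_1,d_2\rangle$ is not.

In both designs, nuisance 2 is a regression whose noise is independent of the covariates and of $z_1$ at fixed indices. Split $u_2$ as in (B.1). By (B.4), the part $\hat F\bar\xi$ has inner product $\preccurlyeq\|z_1\|n^{-1/2}$ with $z_1$. By (B.2), (B.3) and Lemma B.1(iii), the other part has norm $\preccurlyeq n^{-e_2(1+1/q)}$. Since $\|z_1\|\preccurlyeq\mu n^{e_2}$, the term $\langle z_1,u_2\rangle$ is smaller than $\mu$ by a power of $n$.

For $\langle z_1,d_2\rangle$, fix an index $p>J_1$ for nuisance 1 and any index for nuisance 2. Write $g=d_2$, and note that $g_i$, defined in Lemma B.2(iii), satisfies $\|g_i\|_\infty\lesssim\|g\|$. Let $n'$ be the training size and $\Lambda=\lambda_pR_p$. Put
$$\chi^l=\begin{cases}b(\tilde X)-(\alpha_0-d_p^l)(X)\,b(X)&\text{for (F2)},\\ d_p^l(X)\,b(X)&\text{for (F3)},\end{cases}$$
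where $d_p^l$ refers to nuisance 1. Expanding the formula for $\hat F_l$ in (B.2) to first order in $\Delta$ gives
$$\langle z_1,g\rangle=-\sum_{l=1}^q\sum_{i=0}^{q-l}\bar A_i^\intercal\bar G_{li}+\mathrm{Rem},\qquad|\mathrm{Rem}|\preccurlyeq(p/n)^{3/2}s_p\|g\|.$$
Here the bars denote centered sample means of
$$A_i=g_i(X)R_p^{1/2}b(X),\qquad G_{li}=\Lambda^{q-l-i}R_p^{1/2}\chi^l.$$
We have $\|A_i\|_2\lesssim\sqrt p\|g\|$, $\|\mathbb E[A_iA_i^\intercal]\|_{\rm op}\lesssim\|g\|^2$ and $\|G_{li}\|_2\lesssim\sqrt p\,s_p$. Separating the diagonal and off-diagonal terms of the double sum gives
$$\operatorname{Var}(\bar A_i^\intercal\bar G_{li})\lesssim(p^2/n^3+p/n^2)s_p^2\|g\|^2.$$
Also $|\mathbb E[A_i]^\intercal\mathbb E[G_{li}]|\lesssim\sqrt p\,s_p\|g\|$. Therefore
$$\big|\bar A_i^\intercal\bar G_{li}-\mathbb E[A_i^\intercal G_{li}]/n'\big|\preccurlyeq\sqrt p\,s_p\|g\|/n.$$

To compute the expectation, let $\mathcal K(x,x')=\sum_jc_j\phi_j(x)\phi_j(x')$, where $c_j$ is $(1-r_p)r_p^{q-l-i}$ evaluated at $j^{-\omega}$. All but at most three of the $\phi_j^2$ equal $1+S_0$. Hence $\mathcal K(X,X)=(1+S_0)N+O(1)$ with $N=\sum_jc_j\asymp p$. Let $\rho_i\ge0$ be the coefficient of $\phi_{J_2}$ in $g_i$.

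For (F2), $\alpha_0-d_p^l=1+o(1)$ uniformly and $\mathbb E[g_i(X)\mathcal K(X,\tilde X)]=O(\|g\|)$. So
$$\mathbb E[A_i^\intercal G_{li}]=-\rho_iN(1+o(1))+O(\|g\|).$$
For (F3), $d_p^l=\|d_p^l\|S_0S_1$, and $g_i$ is a combination of $1$ and $S_1$. So
$$\mathbb E[A_i^\intercal G_{li}]=\mathbb E[g_id_p^l\,\mathcal K(X,X)]=\rho_i\|d_p^l\|N+O(s_p\|g\|).$$

Within each design the leading terms all have the same sign. At the selected indices, $\|g\|\preccurlyeq n^{-e_2}$. Also $\rho_0\succcurlyeq n^{-e_2}$, because $p>J_2$ gives $1-r_p(J_2^{-\omega})>1/2$. The term with $l=1$ and $i=0$ therefore contributes $\succcurlyeq\mu$ in absolute value. All additive errors are $\preccurlyeq\mu\{p^{-1/2}+(p/n)^{1/2}\}$, which is smaller by a power of $n$. Thus $|\langle z_1,d_2\rangle|\succcurlyeq\mu$, with the same sign in every fold. ■

**Proof of Theorem 5.2**

Let $P$ be a power of two of order $n^{1/(2\underline\kappa+1)+\eta}$, with $\eta>0$ small. Divide $[0,1]$ into $P$ equal cells. For $\tau\in\{\pm1\}^P$, let $h_\tau$ equal $\tau_c$ on the left half of cell $c$ and $-\tau_c$ on its right half. Put $a=P^{-\kappa_\alpha}/2$ and $g=P^{-\kappa_\gamma}/2$. Let $D,Y\in\{\pm1\}$ be independent given $X$, with conditional means $ah_\tau$ and $gh_{\tau'}$. These problems belong to the class.

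Let $A_\tau$ and $G_{\tau'}$ be the conditional means of $\hat\alpha$ and $\hat\gamma$ given the training covariates. Because the learners are trained separately,
$$\theta_0-\mathbb E\hat\theta=\mathbb E\langle A_\tau-ah_\tau,\ G_{\tau'}-gh_{\tau'}\rangle.$$
Average this over uniform $\tau=\tau'$, and subtract its average over independent uniform $\tau,\tau'$. With bars denoting averages over $\tau$, the difference is
$$\mathbb E\langle A_\tau-\bar A-ah_\tau,\ G_\tau-\bar G-gh_\tau\rangle.\tag{A.4}$$

Given the covariates, the pairs formed by $\tau_c$ and the values of $D$ in cell $c$ are independent across cells. If the cell holds $n_c$ observations with likelihoods $L_\pm$, the squared maximal correlation of its pair is
$$\frac12\int\frac{(L_+-L_-)^2}{L_++L_-}\le\int\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\le2n_ca^2.$$
The maximal correlation of a collection of independent pairs is the largest of the individual ones (Witsenhausen, 1975). Apply this to each coordinate of $\hat\alpha$ in an orthonormal basis. We have $\max_cn_c\le2n/P$ outside an event whose probability is smaller than every power of $n$, and the learners are polynomially bounded. Hence
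$$\mathbb E\|A_\tau-\bar A\|^2\le4a^2(n/P)\,\mathbb E\|\hat\alpha\|^2+o(a^2)=o(a^2),$$
because $\mathbb E\|\hat\alpha\|^2\lesssim n^{-2e_\alpha+o(1)}+a^2=o(P/n)$. In the same way, $\mathbb E\|G_\tau-\bar G\|^2=o(g^2)$.

So (A.4) equals $ag(1+o(1))$, and some problem has absolute bias at least $ag/3$. Finally, $\bar\kappa<1/2$ gives $(\underline\kappa+\bar\kappa)/(2\underline\kappa+1)<1/2$, so $\sqrt n\,ag\to\infty$ for small $\eta$. ■

## Appendix B Supporting Results

The operator calculations here follow standard techniques for spectral regularization (Caponnetto and De Vito, 2007; Bauer et al., 2007; Fischer and Steinwart, 2020). For $M_g=\mathbb E[b(X)g(X)]$ and a bounded function $\Phi$, we use the identities
$$b^\intercal\Phi(\Sigma)M_g=T\Phi(T)g,\qquad M_g^\intercal\Phi(\Sigma)M_g=\langle g,T\Phi(T)g\rangle.$$

**Lemma B.1** (Population bounds). *Let $p<p'$ be powers of two and $H=H(p,p')$.*

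*(i) $H/2\le\|d_p\|^2-\|d_{p'}\|^2\le2qH$, and $\|f_p-f_{p'}\|_{(p')}^2\le q^2H$.*

*(ii) $|\langle d_k,u\rangle|\le\sqrt H\,\|u\|_{(k)}$ for $k\in\{p,p'\}$ and $u\in\ell^2$.*

*(iii) $\|d_p\|^2\lesssim p^{-2\kappa_f}\log(2p)$, and $\|d_p^l\|\le\|d_p^1\|\lesssim\min\{\|d_p\|^{1/q},\,p^{-\min\{\kappa_f,1\}}\}$.*

*(iv) $\sup_x|b(x)^\intercal u|\le\sqrt{Bp}\,\|u\|_{(p)}$. If $\kappa_f>1/2$ and $|\Phi|\le1$, then $\|\Phi(T)f_0\|_\infty\lesssim1$.*

**Proof of Lemma B.1** Direct calculation gives $1-r_{p'}/r_p=(1-\lambda_{p'}/\lambda_p)(1-r_{p'})$, and the first factor on the right lies in $[1/2,1]$. So for every integer $k\ge1$,
$$\tfrac12r_p^k(1-r_{p'})\le r_p^k-r_{p'}^k\le k\,r_p^k(1-r_{p'}).$$
Taking $k=2q$ and integrating against the spectral measure of $f_0$ gives the first claim of (i). The second follows from $k=q$, because $\|f_p-f_{p'}\|_{(p')}^2$ is the integral of $(r_p^q-r_{p'}^q)^2/(1-r_{p'})$.

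For (ii), the Cauchy–Schwarz inequality gives $\langle d_k,u\rangle^2\le\langle d_k,(I-r_k(T))d_k\rangle\|u\|_{(k)}^2$. Since $r_{p'}\le r_p$, the first factor is at most $H$.

For (iii), sum the squares of $\|\Pi_kd_p^l\|\lesssim\min\{1,k/p\}^{l\omega}k^{-\kappa_f}$ over powers of two $k$, using $\kappa_f\le q\omega$ and $\omega>1$. Hölder's inequality gives $\|d_p^1\|\le\|d_p\|^{1/q}\|f_0\|^{1-1/q}$.

The first claim of (iv) follows from Assumption 3.1(i). A function $h$ in the range of $\Pi_k$ has a coefficient vector with $\|h\|_{(k)}^2\le(1+2^\omega)\|h\|^2$. Hence $\|\Phi(T)f_0\|_\infty\lesssim\sum_kk^{1/2-\kappa_f}$, and the sum over powers of two is finite. ■

**Lemma B.2** (Expansion of the estimation error). *On a training sample of size $n'\asymp n$, the error $u_p=\hat f_p-f_p$ can be written as $\bar u_p+z_p$ so that the following hold simultaneously for $p,p'\in\mathbf T_n$.*

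*(i) $\|u_p\|_{(p)}\preccurlyeq\sqrt{p/n}$ and $\|z_p\|\preccurlyeq(p/n)s_p$, where $s_p=1$ for $f=\alpha$ and $s_p=\|d_p^1\|$ for $f=\gamma$.*

*(ii) $\|R_{p'}^{1/2}\Sigma\bar u_p\|_2\preccurlyeq\sqrt{p'/n}$.*

*(iii) For any $O(\log n)$ nonrandom functions $g$, with $g_i=(I-r_p(T))r_p(T)^ig$,*
$$|\langle\bar u_p,g\rangle|\preccurlyeq n^{-1/2}\big(\|g\|+\max_l\|d_p^l\,g_{q-l}\|\big).$$

*(iv) For some $c>0$, with probability approaching one, $\|u_p\|^2\ge cp/n$ whenever $p\ge\log n$ and $\|d_p\|\le n^{-e_f/2}$.*

**Proof of Lemma B.2** Write $R=R_p$, $\Lambda=\lambda_pR$ and $\hat R=(\hat\Sigma+\lambda_pI)^{-1}$. Define
$$F_l=R\Lambda^{q-l},\qquad\hat F_l=\hat R(\lambda_p\hat R)^{q-l},\qquad F=\sum_{l=1}^qF_l,\qquad\hat F=\sum_{l=1}^q\hat F_l.$$
Let $\bar\xi$ and $\bar\zeta^l$ be the centered sample means of $\xi_f$ and $d_p^l(X)b(X)$. Subtracting the population recursion from (2) shows that the error at step $l$ satisfies $(\hat\Sigma+\lambda_pI)u^l=\bar\xi+\bar\zeta^l+\lambda_pu^{l-1}$. Hence
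$$u_p=\hat F\bar\xi+\sum_l\hat F_l\bar\zeta^l.\tag{B.1}$$
Set $\bar u_p=F\bar\xi+\sum_lF_l\bar\zeta^l$ for $f=\alpha$, and $\bar u_p=\hat F\bar\xi+\sum_lF_l\bar\zeta^l$ for $f=\gamma$. In both cases, $z_p=u_p-\bar u_p$.

Let $\Delta=R^{1/2}(\hat\Sigma-\Sigma)R^{1/2}$. We use Lemma 1 of Oliveira (2010): for $n'$ i.i.d. vectors of norm at most $M$ whose second-moment matrix has norm at most one, the sample second-moment matrix deviates by $t$ or more in operator norm with probability at most
$$(2n')^2\exp\{-n't^2/(16M^2+8M^2t)\}.$$
The bound is free of the dimension and extends to $\ell^2$ by projection. With $M^2=Bp$, it gives
$$\|\Delta\|_{\rm op}\preccurlyeq\sqrt{p/n},\qquad\text{while}\qquad\hat F_l=R^{1/2}\{(I+\Delta)^{-1}\Lambda\}^{q-l}(I+\Delta)^{-1}R^{1/2}.\tag{B.2}$$
In particular, $\|\Delta\|_{\rm op}\le1/2$ with probability approaching one. On that event, $\|R^{-1/2}(\hat F_l-F_l)R^{-1/2}\|_{\rm op}\lesssim\|\Delta\|_{\rm op}$.

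Assumption 2.1 and Lemma B.1(iv) give $\|R_{p'}^{1/2}\xi_f\|_2^2\lesssim p'$. Taking second moments, and using Assumption 3.1(i) for $\bar\zeta^l$,
$$\|R_{p'}^{1/2}\bar\xi\|_2\preccurlyeq\sqrt{p'/n},\qquad\|R_{p'}^{1/2}\bar\zeta^l\|_2\preccurlyeq\sqrt{p'/n}\,\|d_p^l\|.\tag{B.3}$$
Part (i) follows from (B.1)–(B.3).

If $f_0$ is a regression, then $\xi_f$ is $b(X)$ times bounded noise with conditional mean zero. On $\{\|\Delta\|_{\rm op}\le1/2\}$ we then have, in the positive semidefinite order,
$$\mathbb E\big[\hat F\bar\xi\bar\xi^\intercal\hat F\,\big|\,X_1,\dots,X_{n'}\big]\le\frac Cn\hat F\hat\Sigma\hat F\le\frac{Cq}n\hat R\le\frac{2Cq}nR.\tag{B.4}$$

For (ii), the operator $\Sigma F_l$ is a contraction that commutes with $R_{p'}$, so (B.3) handles the terms with $F_l$. By (B.4), the term $\hat F\bar\xi$ contributes a conditional second moment $\lesssim\operatorname{tr}(R_{p'}\Sigma R\Sigma)/n\le Bp'/n$.

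For (iii), the inner products $\langle F_l\bar\xi,g\rangle$ and $\langle F_l\bar\zeta^l,g\rangle$ are centered sample means of $m_f(W,g_{q-l})-f_0g_{q-l}$ and $d_p^lg_{q-l}$. Their second moments are $\lesssim\|g\|^2/n$ and $\lesssim\|d_p^lg_{q-l}\|^2/n$. For $f=\gamma$, (B.4) bounds the conditional second moment of $\langle\hat F\bar\xi,g\rangle$ by a multiple of $M_g^\intercal RM_g/n\le\|g\|^2/n$.

For (iv), the bounds (B.1)–(B.3) give $\|u_p-F\bar\xi\|\preccurlyeq\sqrt{p/n}\,(\sqrt{p/n}+\|d_p^1\|)$. By Lemma B.1(iii) and the cap in $\mathbf T_n$, this is $o(\sqrt{p/n})$ for the stated $p$. Let $Z=\Sigma^{1/2}F\xi_f$, so that $\|F\bar\xi\|=\|\bar Z\|_2$. The vector $Z$ has mean zero and satisfies $\|Z\|_2^2\lesssim p$. Since $F\ge R$ and the two commute with $\Sigma$, Assumption 3.1(ii) gives $\mathbb E\|Z\|_2^2\ge p/B$. Since $\Sigma F\le I$, Assumption 2.1 gives $\|\mathbb E[ZZ^\intercal]\|_{\rm op}\lesssim1$. Therefore $n'\|\bar Z\|_2^2$ has mean at least $p/B$ and variance $\lesssim p^2/n+p\lesssim p$. By Chebyshev's inequality, it falls below $p/(2B)$ with probability $O(1/p)$. These probabilities sum to $o(1)$ over powers of two $p\ge\log n$. ■
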